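# Auxiliary Problem Principle without Coercivity: A Necessary and Sufficient Condition on Cores and Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cohen's auxiliary problem algorithm for minimizing, in a reflexive Banach space, the sum of a convex functional with $A$-Lipschitz derivative and a lower semicontinuous convex functional. The core used at step $k$ has a derivative that is strongly monotone with constant $b^k$ and Lipschitz with constant $B^k$, and successive cores may be unrelated. We keep Cohen's upper bound $\epsilon^k\le 2b^k/(A+\beta)$ on the steps. We drop coercivity, the existence of a solution, the lower bound on the steps, and all uniform bounds on the cores. We prove that the costs tend to the infimum for every such problem and every such choice of cores if and only if an explicit series in $\epsilon^k/b^k$ and $\epsilon^k/B^k$ diverges. Its partial sums give the worst-case rate, up to constant factors in the exponent. The lower bound is attained in $\ell^2$ by a smooth problem decomposed into two subsystems. When $\epsilon^k/b^k$ is constant, the ratio $B^k/b^k$ may grow like $(\log k)^p$ exactly for $p\le2$. For coercive problems, we give the exact condition in the whole range $\epsilon^k<2b^k/A$.

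**Key Words.** Convex programming, auxiliary problem principle, variable metric methods, decomposition, worst-case convergence.

## 1. Introduction

The auxiliary problem principle of Cohen (Ref. 1) minimizes a convex cost $J+J_1$ through a sequence of simpler problems. Each of them is built from a *core* $K^k$ and a step $\epsilon^k$, and the core may be changed at every iteration. The main convergence result, Theorem 2.1 of Ref. 1, shows that the costs decrease to the minimum under three restrictions. The cost must be coercive. The constants of the cores must obey uniform bounds $b^k\ge b>0$ and $B^k\le B$. The steps must satisfy $0<\alpha\le\epsilon^k\le2b^k/(A+\beta)$.

Later work, mostly on variable metric or Bregman forward–backward methods, follows two lines. The first dispenses with coercivity but controls the changes of core. This is done for quadratic cores by Combettes and Vũ (Ref. 2), Bonettini, Loris, Porta, and Prato (Ref. 3), and Salzo (Ref. 4). Bùi and Combettes (Ref. 5) treat general cores in reflexive spaces. They require each Bregman distance to be at most $1+\eta_k$ times the previous one, with $\sum\eta_k<\infty$. The second line allows unrelated cores but keeps uniform bounds on them, together with a boundedness hypothesis. Lee and Wright (Ref. 6) obtain the rate $O(1/k)$ when the distance to the solution set is bounded on the initial level set. The recent analysis in Ref. 7 assumes bounded iterates.

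Some special cases are classical. For the proximal point method, divergence of the sum of the steps gives convergence of the costs (Güler, Ref. 8). For smooth descent methods in $\mathbb R^n$, the costs can be shown to converge without assuming bounded iterates (Refs. 9 and 10). Growing model Hessians, under conditions of the type $\sum1/B^k=\infty$, are familiar from trust-region theory (Powell, Ref. 11).

Our purpose is to determine exactly which sequences $(\epsilon^k,b^k,B^k)$, subject to Cohen's upper bound on the steps, guarantee convergence of the costs when nothing else is assumed. Put $h_k=\epsilon^k/b^k$ and $m_k=\epsilon^k/B^k$. The answer is

$$
\sum_{k}h_k\,\frac{\big(1+\sum_{i<k}m_i\big)^{1/2}}{\big(1+\sum_{i<k}h_i\big)^{3/2}}=\infty. \tag{1}
$$

No regularity of the sequences is needed. Moreover, the worst-case error after $n$ iterations decays exponentially in the $n$th partial sum of the series, with upper and lower bounds that differ by constant factors in the exponent. To our knowledge, neither the criterion nor this two-sided estimate has appeared before.

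Necessity is proved in $\ell^2$, in the simplest situation of parallel decomposition: there are two subsystems, and each takes a gradient step with its own scalar step length. The criterion therefore cannot be relaxed by restricting attention to additive or quadratic cores.

Two ingredients of the upper bound are standard. Testing the auxiliary problem along the segment toward a comparison point is a device found in Nesterov (Ref. 12). The fact that square-summable increments produce a displacement of order only $o(\sqrt k)$ is a common tool for unbounded descent sequences. For the lower bound, we borrow the chain structure of Nesterov's worst-case functions (Ref. 13) and Huber functions, which serve a similar purpose in Ref. 14. What is new is the analysis scale by scale, and a chain whose weights are fitted to an arbitrary sequence of parameters.

Section 2 describes the algorithm. Section 3 contains the main theorem, and Section 4 treats coercive problems. The proofs are in the Appendix.

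## 2. Auxiliary Problem Principle with Arbitrary Cores

**2.1. Preliminaries.** Let $\mathcal U$ be a reflexive Banach space, and let $\mathcal U^f$ be a closed convex subset. The master problem is

$$
\text{(MP)}\qquad \min_{u\in\mathcal U^f}F(u),\qquad F=J+J_1 .
$$

Its infimum $F^*$ may be $-\infty$ and need not be attained. A *parameter sequence* is a sequence of positive triples $(\epsilon^k,b^k,B^k)$ with $b^k\le B^k$. Given such a sequence and a number $A>0$, we make the following assumptions.

(i) $J$ is convex and Gateaux differentiable, and $J'$ is Lipschitz with constant $A$ on $\mathcal U^f$.

(ii) $J_1:\mathcal U\to(-\infty,+\infty]$ is convex and lower semicontinuous. It is finite at the starting point $u^0\in\mathcal U^f$.

(iii) Each core $K^k$ is convex and Gateaux differentiable. On $\mathcal U^f$, its derivative is strongly monotone with constant $b^k$ and Lipschitz with constant $B^k$.

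As in Ref. 1, *Assumption (A)* means that $F(u)\to+\infty$ when $\|u\|\to\infty$ in $\mathcal U^f$. It is used only in Section 4.

We write

$$
h_k=\epsilon^k/b^k,\qquad m_k=\epsilon^k/B^k,\qquad \nu_k=\min\{m_k,\;2/A-h_k\}. \tag{2}
$$

For a quadratic core in a Hilbert space, the effective step lengths in the various directions lie between $m_k$ and $h_k$.

**2.2. Algorithm and Estimates for One Step.** The following is Algorithm 2.1 of Ref. 1, without its stopping test.

**Algorithm 2.1.** For $k=0,1,\dots$, let $u^{k+1}$ be the solution of

$$
(\mathrm{AP}^k)\qquad\min_{u\in\mathcal U^f}\;K^k(u)+\langle\epsilon^kJ'(u^k)-(K^k)'(u^k),u\rangle+\epsilon^kJ_1(u).
$$

**Lemma 2.1.** Assume (i)–(iii), and let $h_k<2/A$ for all $k$. Then each Problem $(\mathrm{AP}^k)$ has a unique solution, and

$$
F(u^k)-F(u^{k+1})\ge(1/h_k-A/2)\,\|u^{k+1}-u^k\|^2. \tag{3}
$$

In particular, the cost decreases strictly unless $u^k$ solves Problem (MP). Furthermore, let $z\in\mathcal U^f$ and $R>0$ satisfy

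$$
\|u^k-z\|\le R,\qquad 0\le\nu_k\,[F(u^k)-F(z)]\le2R^2 .
$$

Then

$$
F(u^k)-F(u^{k+1})\ge\nu_k\,[F(u^k)-F(z)]^2/(4R^2). \tag{4}
$$

Inequality (3) is Cohen's descent estimate, and it limits how far the iterates can travel. Inequality (4) forces progress as long as they have not traveled too far.

## 3. Convergence without Assumption (A)

**3.1. Main Theorem.** Fix $\beta>0$, and set

$$
H=2/(A+\beta),\qquad\delta=\beta/(A+\beta).
$$

Cohen's upper bound on the steps reads $h_k\le H$. Define

$$
T_n=1+\frac1H\sum_{k<n}h_k,\qquad S_n=1+\frac1H\sum_{k<n}m_k,\qquad W_n=\sum_{k<n}\frac{h_k}{H}\,\frac{S_k^{1/2}}{T_k^{3/2}}. \tag{5}
$$

These sequences increase, and we denote their limits by $T_\infty,S_\infty,W_\infty$. Condition (1) is equivalent to $W_\infty=\infty$.

**Theorem 3.1.** Consider any parameter sequence such that $\epsilon^k\le2b^k/(A+\beta)$ for all $k$.

(a) Assume (i)–(iii). For every $z\in\mathcal U^f$ with $F(z)\le F(u^0)$, and for every $n$,

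$$
F(u^n)-F(z)\le2\left[\frac{\|u^0-z\|^2}{H}+F(u^0)-F(z)\right]\exp\left(-\frac{\delta W_n}{112}\right). \tag{6}
$$

(b) There is an instance of (i)–(iii) with the following properties. We have $\mathcal U^f=\mathcal U=\mathcal U_1\times\mathcal U_2$, a separable Hilbert space, together with $J_1=0$, $\min J=J(0)=0$, and $u^0\ne0$. Each core is one of the two additive functionals

$$
\tfrac12\big(B^k\|u_1\|^2+b^k\|u_2\|^2\big),\qquad\tfrac12\big(b^k\|u_1\|^2+B^k\|u_2\|^2\big). \tag{7}
$$

For every $n$,

$$
J(u^n)\ge\gamma\left[\frac{\|u^0\|^2}{H}+J(u^0)\right]\exp(-400\,W_n), \tag{8}
$$

where $\gamma>0$ depends only on $\beta/A$. If $W_\infty<\infty$, then $0$ is the only solution of this problem. If in addition $T_\infty=\infty$, then $\|u^n\|\to\infty$.

(c) Consequently, $F(u^k)\to F^*$ for all data satisfying (i)–(iii) if and only if (1) holds. In that case, every weak cluster point of $\{u^k\}$ solves Problem (MP).

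Part (a) concerns each run separately. The cores and steps may therefore be chosen during the computation, as functions of the previous iterates. In part (b), they are fixed in advance, and a single problem serves for all $n$.

The criterion has an equivalent form, which is the one used in the proofs. We call

$$
I_j=\{k:\ 4^j\le T_k<4^{j+1}\},\qquad j=0,1,\dots,
$$

the $j$th *stage*, and we set

$$
\sigma_j=2^{-j}\Big(\frac1H\sum_{k\in I_j}m_k\Big)^{1/2}. \tag{9}
$$

**Lemma 3.1.** If $h_k\le H$ for all $k$, then $\sigma_j\le2$ for all $j$. For $n\in I_N$,

$$
W_n\le12+8\sum_{j<N}\sigma_j,\qquad\sum_{j\le N}\sigma_j\le4+8W_n. \tag{10}
$$

Hence (1) is equivalent to $\sum_j\sigma_j=\infty$.

The square root in (9) reflects a balance. During stage $j$, the iterates can move outward, at some expense in cost, to a region where the gradient is smaller. The small steps $m_k$ then produce less decrease. The sum of these two decreases is smallest when they are comparable, and the relative decrease is then of order $\sigma_j$.

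**3.2. Examples and Remarks.**

**Example 3.1.** Suppose that $B^k\le\kappa b^k$ for all $k$. Then $S_k\ge T_k/\kappa$, so that

$$
W_n\ge\kappa^{-1/2}\sum_{k<n}(T_{k+1}-T_k)/T_k\ge\kappa^{-1/2}\log T_n .
$$

Also $W_n\le T_n-1$. Thus (1) reduces to $\sum h_k=\infty$. Under the remaining hypotheses of Theorem 2.1 of Ref. 1, we may take $\kappa=B/b$, and we have $h_k\ge\alpha/B$. The costs then converge without Assumption (A), at a polynomial rate whenever a solution exists.

**Example 3.2.** Let $h_k=H$ and $B^k/b^k=[\log(k+3)]^p$, with $p\ge0$. The general term of $W_n$ is of order $1/[k(\log k)^{p/2}]$. Convergence is therefore guaranteed if and only if $p\le2$. For $p=2$, the worst-case error lies between two negative powers of $\log n$. For $p>2$, the algorithm can fail on a smooth problem with a unique solution, although $\sum m_k=\infty$.

**Example 3.3.** Let $h_k=H$. Take $m_k=H$ for $k$ in a set $\mathcal K$, and $m_k=2^{-k}H$ otherwise. If $\pi(k)$ is the number of elements of $\mathcal K$ below $k$, the criterion becomes

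$$
\sum_{k\ge1}\pi(k)^{1/2}k^{-3/2}=\infty .
$$

It holds, for instance, when $\pi(k)\sim k/(\log k)^2$. For such a set, the series $\sum(m_kh_k)^{1/2}/T_k$ converges. The cumulative sum under the square root in (1) therefore cannot be replaced by this simpler termwise expression.

**Remark 3.1.** In the problem constructed for part (b), the points $u^0,\dots,u^n$ involve only the first $n+1$ coordinates. Restricting $J$ to these coordinates leaves these iterates unchanged. Hence (8) also limits every dimension-free estimate for finite-dimensional problems.

## 4. Convergence under Assumption (A)

Coercivity prevents the outward motion described above. The exact condition is then much weaker, and the margin $\beta$ can be dropped as well.

**Theorem 4.1.** Consider any parameter sequence such that $\epsilon^k<2b^k/A$ for all $k$.

(a) Assume (i)–(iii) and Assumption (A). Then Problem (MP) has a solution $u^*$. Let $R>0$ be such that $R^2\ge[F(u^0)-F^*]/A$ and such that $\|u-u^*\|\le R$ on $\{u\in\mathcal U^f:F(u)\le F(u^0)\}$. Then, for $n\ge1$,

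$$
F(u^n)-F^*\le4R^2\Big/\sum_{k<n}\nu_k. \tag{11}
$$

Suppose further that

$$
\sum_k\min\{\epsilon^k/B^k,\;2/A-\epsilon^k/b^k\}=\infty. \tag{12}
$$

Then $F(u^k)\to F^*$, and the sequence $\{u^k\}$ has weak cluster points, all of which are solutions. It converges weakly if the solution is unique. It converges strongly if $J'$ is strongly monotone on $\mathcal U^f$.

(b) If (12) fails, there is an instance of (i)–(iii) on the real line, with $J_1=0$ and $J'$ strongly monotone, for which $F(u^k)$ does not tend to $F^*$.

Under the hypotheses of Theorem 2.1 of Ref. 1, the terms of (12) are bounded away from zero. Part (a) thus contains the convergence assertions of that theorem. For the fixed core $\frac12\|\cdot\|^2$ in a Hilbert space, (12) is equivalent to $\sum\epsilon^k(2-A\epsilon^k)=\infty$, which is the classical condition for Mann iterations (Ref. 15).

## 5. Discussion and Conclusions

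Theorems 3.1 and 4.1 measure what coercivity contributes to the auxiliary problem principle. With $\epsilon^k/b^k$ constant, a coercive problem tolerates ratios $B^k/b^k$ growing linearly in $k$. Without coercivity, the critical growth in the logarithmic scale is $(\log k)^2$. This distinction matters for decomposition, since the failure occurs when two subsystems merely exchange their step lengths at increasingly rare times.

Several questions remain. The constants in the exponents of (6) and (8) do not match, and we have not tried to optimize them. Theorem 3.1 retains the margin $\beta>0$, and we do not know the exact condition for noncoercive problems when $h_k$ approaches $2/A$. Finally, the necessity of (1) uses infinitely many coordinates, so a weaker condition may suffice in a space of fixed finite dimension.

## 6. Appendix: Proofs

**6.1. Proof of Lemma 2.1.** Define

$$
D_k(y,x)=K^k(y)-K^k(x)-\langle(K^k)'(x),y-x\rangle .
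$$

Integration along segments gives, for $x,y\in\mathcal U^f$,

$$
\tfrac12b^k\|y-x\|^2\le D_k(y,x)\le\tfrac12B^k\|y-x\|^2,
$$

$$
0\le J(y)-J(x)-\langle J'(x),y-x\rangle\le\tfrac12A\|y-x\|^2 .
$$

Problem $(\mathrm{AP}^k)$ amounts to minimizing over $\mathcal U^f$ the functional

$$
\Psi(y)=J(u^k)+\langle J'(u^k),y-u^k\rangle+J_1(y)+D_k(y,u^k)/\epsilon^k .
$$

On $\mathcal U^f$, this functional is proper, lower semicontinuous, and strictly convex. It is coercive, because $J_1$ has a continuous affine minorant. Hence $u^{k+1}$ exists and is unique. It satisfies, for all $y\in\mathcal U^f$,

$$
\langle(K^k)'(u^{k+1})-(K^k)'(u^k)+\epsilon^kJ'(u^k),\,y-u^{k+1}\rangle+\epsilon^k[J_1(y)-J_1(u^{k+1})]\ge0. \tag{13}
$$

Put $s=\|u^{k+1}-u^k\|$. For $y\in\mathcal U^f$, we have the three inequalities

$$
\begin{aligned}
\Psi(y)&\le F(y)+\|y-u^k\|^2/(2m_k),\\
\Psi(y)&\ge\Psi(u^{k+1})+\|y-u^{k+1}\|^2/(2h_k),\\
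\Psi(u^{k+1})&\ge F(u^{k+1})+[1/(2h_k)-A/2]\,s^2 .
\end{aligned}
$$

The first and third follow from the quadratic bounds above. The second holds because (13) gives $\Psi(y)-\Psi(u^{k+1})\ge D_k(y,u^{k+1})/\epsilon^k$.

Taking $y=u^k$ yields (3). If $s=0$, then (13) is the optimality condition for Problem (MP).

Now write $\Delta=F(u^k)-F(z)$, and take $y=u^k+t(z-u^k)$ with $0\le t\le1$. Then

$$
F(y)\le F(u^k)-t\Delta,\qquad\|y-u^k\|\le tR,\qquad\|y-u^{k+1}\|^2\ge s^2-2tRs .
$$

Combining these with the three inequalities, and then minimizing over $s$, we obtain

$$
\begin{aligned}
F(u^k)-F(u^{k+1})&\ge t\Delta-\frac{t^2R^2}{2m_k}+\Big(\frac1{h_k}-\frac A2\Big)s^2-\frac{tRs}{h_k}\\
&\ge t\Delta-\frac{t^2R^2}{2m_k}-\frac{t^2R^2}{2h_k(2-Ah_k)} .
\end{aligned}
$$

If $Ah_k\le1$, then $h_k(2-Ah_k)\ge h_k\ge m_k$. Otherwise, $h_k(2-Ah_k)\ge2/A-h_k$. In both cases $h_k(2-Ah_k)\ge\nu_k$, so the last member is at least $t\Delta-t^2R^2/\nu_k$. The choice $t=\nu_k\Delta/(2R^2)$ is admissible and gives (4). □

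**6.2. Proof of Lemma 3.1.** Replacing $(J,J_1,\epsilon^k)$ by $(HJ,HJ_1,\epsilon^k/H)$, and $(A,\beta)$ by $(HA,H\beta)$, changes neither the iterates nor $\delta,T_n,S_n,W_n,\sigma_j$. In Sections 6.2–6.4, we may therefore assume that

$$
H=1,\qquad A=2(1-\delta),\qquad0<m_k\le h_k\le1 .
$$

Let $k_j$ be the first $k$ for which $T_k\ge4^j$, with $k_j=\infty$ if there is none. Stage $j$ is called *complete* if $k_{j+1}<\infty$. The increments of $T_k$ are at most $1$, so $T_{k_j}<4^j+1$ whenever $k_j$ is finite. It follows that

$$
\sum_{k\in I_j}h_k\le4^{j+1}\ \text{ for every stage},\qquad\sum_{k\in I_j}h_k\ge2\cdot4^j\ \text{ for a complete stage}. \tag{14}
$$

In particular, $\sigma_j\le2$.

For $k\in I_j$, we have $S_k^{1/2}\le1+\sum_{i\le j}2^i\sigma_i$ and $T_k^{-3/2}\le8^{-j}$. A stage $j<N$ thus contributes at most

$$
4\cdot2^{-j}\Big(1+\sum_{i\le j}2^i\sigma_i\Big)
$$

to $W_n$. Since $S_k\le T_k$, stage $N$ contributes at most $4$. Summation gives the first inequality in (10).

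If $j+1<N$, then stage $j+1$ is complete and precedes $n$. On this stage, $S_k^{1/2}\ge2^j\sigma_j$ and $T_k^{-3/2}\ge8^{-j-2}$. By (14), its contribution is at least $\sigma_j/8$. Bounding the last two of $\sigma_0,\dots,\sigma_N$ by $2$ gives the second inequality in (10).

The final assertion follows from (10) if $T_\infty=\infty$. If $T_\infty<\infty$, both series converge. □

**6.3. Proof of Theorem 3.1(a).** Set $\Delta_k=F(u^k)-F(z)$, and let $n\in I_N$. We may suppose that $\Delta_n>0$. Then $\Delta_k>0$ for all $k\le n$.

With our normalization,

$$
1/h_k-A/2\ge\delta/h_k,\qquad 2/A-h_k\ge\delta,\qquad\delta m_k\le\nu_k\le1. \tag{15}
$$

For $j<N$, let $d_j=\Delta_{k_j}-\Delta_{k_{j+1}}$ be the decrease during stage $j$. By (3), (14), (15), and the Schwarz inequality,

$$
\sum_{k\in I_j}\|u^{k+1}-u^k\|\le2^{j+1}(d_j/\delta)^{1/2}.
$$

Define

$$
R_0=(\|u^0-z\|^2+\Delta_0)^{1/2},\qquad R_{j+1}=R_j+2^{j+1}(d_j/\delta)^{1/2},\qquad\rho_j=2^{-j}R_j .
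$$

Then $\|u^k-z\|\le R_{j+1}$ throughout stage $j$. Since $\rho_{j+1}=\rho_j/2+(d_j/\delta)^{1/2}$, we have $\rho_{j+1}^2\le\rho_j^2/2+2d_j/\delta$. Equivalently,

$$
\rho_j^2-\rho_{j+1}^2\ge\rho_{j+1}^2-4d_j/\delta. \tag{16}
$$

For $k\in I_j$, we also have $\nu_k\Delta_k\le\Delta_0\le R_{j+1}^2$. Thus (4) applies with $R=R_{j+1}$. Summing it over the stage and using (15), we get

$$
d_j\ge\frac{\delta\,4^j\sigma_j^2\,\Delta_{k_{j+1}}^2}{4R_{j+1}^2}=\frac{\delta\,\sigma_j^2\,\Delta_{k_{j+1}}^2}{16\,\rho_{j+1}^2}. \tag{17}
$$

Consider

$$
E_j=\rho_j^2+(8/\delta)\Delta_{k_j}.
$$

From (16), (17), and the inequality between arithmetic and geometric means,

$$
\begin{aligned}
E_j-E_{j+1}&\ge\rho_{j+1}^2+\frac{4d_j}{\delta}\ \ge\ \rho_{j+1}^2+\frac{\sigma_j^2\Delta_{k_{j+1}}^2}{4\rho_{j+1}^2}\\
&\ge\frac{\rho_{j+1}^2}{2}+\frac{\sigma_j\Delta_{k_{j+1}}}{\sqrt2}\ \ge\ \frac{\delta\sigma_j}{12}\,E_{j+1}.
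\end{aligned}
$$

The last step uses $\delta\sigma_j\le2$ and $2/3<1/\sqrt2$.

For $0\le x\le1/6$, we have $\log(1+x)\ge6x/7$. Hence $E_{j+1}\le E_j\exp(-\delta\sigma_j/14)$. By (10),

$$
\Delta_n\le\Delta_{k_N}\le\frac\delta8E_N\le\frac\delta8E_0\exp\Big(-\frac{\delta(W_n-12)}{112}\Big).
$$

Finally, $\delta E_0/8\le\frac98(\|u^0-z\|^2+\Delta_0)$ and $\frac98e^{12/112}<2$. This proves (6). □

**6.4. Proof of Theorem 3.1(b) and (c).** We construct a chain of coordinates in which the first is raised and the others are at zero. During stage $j$, coordinate $j$ takes the small steps and stays high. Coordinate $j+1$ takes the large steps and rises almost to the same level. The excess cost is thereby passed to the next link of the chain, with a relative loss controlled by $\sigma_j$ plus a summable term.

*Step 1. The constants.* Let $A_0=\min\{A,1\}$, and let $j_0$ be the least integer with $2^{j_0}\ge36/A_0$. Put

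$$
\theta_{j_0}=3,\qquad\theta_j=\sigma_j+2^{-j/2}\quad(j>j_0).
$$

Thus $2^{-j/2}\le\theta_j\le3$. Starting from $Y_{j_0}=c_{j_0}=1$, define, for $j\ge j_0$,

$$
Y_{j+1}=\Big(1-\frac{\theta_j}6\Big)Y_j,\qquad c_{j+1}=\frac{c_j}{1+48\theta_{j+1}},\qquad p_j=\frac{Y_j}{12\cdot4^j\theta_j},
$$

$$
q_j=\Big(\frac{c_j}{p_j}\Big)^{1/2},\qquad\eta_j=\frac{2c_j}{A_0}\Big(\frac1{q_j^2}+\frac1{q_{j+1}^2}\Big).
$$

Then $Y_j/2\le Y_{j+1}\le Y_j$, and

$$
c_j/q_j^2=p_j,\qquad c_j/q_{j+1}^2=p_{j+1}+4^{-j}Y_{j+1}. \tag{18}
$$

Both $p_j$ and $p_{j+1}$ are at most $2^{-3j/2}Y_j/12$. Hence (18) and the choice of $j_0$ give

$$
\eta_j+p_{j+1}\le(3/A_0)\,2^{-3j/2}Y_j\le2^{j_0-j}\,2^{-j/2}\,Y_j/12 .
$$

In particular,

$$
\eta_j+p_{j+1}\le\theta_jY_j/12,\qquad\sum_{l\ge j}\eta_l\le Y_j/6. \tag{19}
$$

*Step 2. The problem and the cores.* Let $\mathcal U$ be the space of square-summable sequences $u=(x_j)_{j\ge j_0}$, with canonical basis $(e_j)$. Let $\mathcal U_1$ and $\mathcal U_2$ consist of the even and the odd coordinates, respectively. Write $y_j=x_j/q_j$, and introduce the Huber functions

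$$
\psi_j(t)=\begin{cases}t^2/(2\eta_j),&|t|\le\eta_j,\\ |t|-\eta_j/2,&|t|\ge\eta_j.\end{cases}
$$

Set

$$
J(u)=\sum_{j\ge j_0}c_j\,\psi_j(y_j-y_{j+1}),\qquad u^0=q_{j_0}e_{j_0}. \tag{20}
$$

The $j$th term is a convex function of the component of $u$ along $l_j=e_j/q_j-e_{j+1}/q_{j+1}$. It vanishes at $0$ together with its derivative, and this derivative is Lipschitz with constant $c_j\|l_j\|^2/\eta_j=A_0/2$. The vectors $l_j$ with $j$ even are mutually orthogonal, and so are those with $j$ odd. Therefore $J$ is finite, convex, and differentiable on $\mathcal U$, and $J'$ is Lipschitz with constant $A_0\le A$. Moreover,

$$
\min J=J(0)=0,\qquad\|u^0\|^2+J(u^0)\le36\cdot4^{j_0}+1. \tag{21}
$$

For $k\in I_j$, choose the core in (7) that gives weight $B^k$ to the coordinates having the parity of $j$. Algorithm 2.1 then reads

$$
y_i^{k+1}=y_i^k+\lambda_i^k\,\frac{c_{i-1}\tau_{i-1}^k-c_i\tau_i^k}{q_i^2},\qquad\tau_i^k=\psi_i'(y_i^k-y_{i+1}^k). \tag{22}
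$$

Here $\lambda_i^k=m_k$ if $i-j$ is even, and $\lambda_i^k=h_k$ if $i-j$ is odd. The term with index $j_0-1$ is absent.

*Step 3. Elementary properties of the iteration.* By (22), each $u^k$ is supported on the indices $j_0,\dots,j_0+k$. We claim that $y_i^k$ is nonincreasing in $i$.

This holds for $k=0$. Suppose that $t_i^k=y_i^k-y_{i+1}^k\ge0$ for all $i$. Then $0\le\tau_i^k\le\min\{1,t_i^k/\eta_i\}$. Since $\lambda_i^k\le1$, equation (22) gives

$$
t_i^{k+1}\ge t_i^k-c_i\tau_i^k\,(q_i^{-2}+q_{i+1}^{-2})\ge(1-A_0/2)\,t_i^k\ge0 .
$$

This proves the claim. As the supports are finite, all the $y_i^k$ are nonnegative.

From (18), (22), and $0\le\tau_i^k\le1$, we now obtain

$$
y_i^{k+1}-y_i^k\ge-\lambda_i^kp_i, \tag{23}
$$

$$
y_i^{k+1}-y_i^k\le h_k\,(p_i+4^{1-i}Y_i)\qquad(i>j_0), \tag{24}
$$

$$
y_{i+1}^{k+1}-y_{i+1}^k\ge\lambda_{i+1}^k\,4^{-i}Y_{i+1}\qquad\text{whenever }t_i^k\ge\eta_i. \tag{25}
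$$

*Step 4. Propagation along the chain.* Put $Z_j=(1-\theta_j/12)Y_j$, so that $Z_j\ge3Y_j/4$. We prove by induction on $j\ge j_0$ that

$$
y_j^k\ge Z_j\qquad\text{for all }k\in I_j. \tag{26}
$$

If $T_k<4^{j_0+1}$, then (23) gives

$$
y_{j_0}^k\ge1-4^{j_0+1}p_{j_0}=8/9\ge Z_{j_0}.
$$

Thus (26) holds for $j=j_0$, and the same bound on $y_{j_0}^k$ holds during all earlier stages.

Assume (26) for some $j$. If stage $j$ is not complete, all later stages are empty and there is nothing more to prove. Otherwise, we show that

$$
y_{j+1}^{k_{j+1}}\ge Y_{j+1}. \tag{27}
$$

During stage $j$, we have $\lambda_{j+1}^k=h_k$. Whenever $y_{j+1}^k\le Z_j-\eta_j$, inequalities (25) and (26) show that this coordinate increases by at least $h_k4^{-j}Y_j/2$. There are two cases.

If $y_{j+1}^k\le Z_j-\eta_j$ for every $k\in I_j$, the total increase is at least $Y_j$, by (14). The initial value is nonnegative, so (27) follows.

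Otherwise, the coordinate exceeds $Z_j-\eta_j$ at some time during the stage. While above this level, it loses at most $p_{j+1}$ in one step, by (23). While at or below this level, it increases. At the end of the stage, it is therefore at least

$$
Z_j-\eta_j-p_{j+1}\ge(1-\theta_j/6)Y_j=Y_{j+1},
$$

by (19). This proves (27).

During stage $j+1$, the same coordinate takes the steps $m_k$. By (9) and (23), its total loss in that stage is at most

$$
4^{j+1}\sigma_{j+1}^2\,p_{j+1}\le\theta_{j+1}Y_{j+1}/12 .
$$

Together with (27), this gives (26) for $j+1$.

*Step 5. Lower bound on the cost.* Let $n\in I_N$ and $j=\max\{N,j_0\}$. Step 4 gives $y_j^n\ge3Y_j/4$. For $i>j$, we have $y_i^0=0$. Using (24), $T_n<4^{j+1}$, and $\theta_i\le3$, we find

$$
y_i^n\le4^{j+1-i}\,Y_i\Big(\frac1{12\theta_i}+4\Big)\le52\cdot4^{j-i}\,\frac{Y_j}{\theta_i}.
$$

Let $i$ be the first index larger than $j$ such that $\theta_i\ge208\cdot4^{j-i}$. It exists because $\theta_i\ge2^{-i/2}$. For this index,

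$$
y_i^n\le Y_j/4,\qquad\sum_{j<l<i}\theta_l\le208/3<70 .
$$

The weights $c_l$ decrease, and $\psi_l(t)\ge\max\{0,t-\eta_l\}$. Keeping only the terms $j\le l<i$ in (20) and using (19), we obtain

$$
J(u^n)\ge c_{i-1}\Big(y_j^n-y_i^n-\sum_{l\ge j}\eta_l\Big)\ge c_{i-1}Y_j/3. \tag{28}
$$

Set $\Theta=\sum_{l=j_0}^j\theta_l$. The inequalities $1+x\le e^x$ and $1-x\ge e^{-2x}$, the latter for $0\le x\le1/2$, yield

$$
c_{i-1}\ge e^{-48(\Theta+70)},\qquad Y_j\ge e^{-\Theta/3}.
$$

By (10),

$$
\Theta\le3+\sum_{l\le N}\sigma_l+\sum_{l\ge1}2^{-l/2}\le8W_n+10 .
$$

Thus (28) gives $J(u^n)\ge\gamma_0e^{-400W_n}$, with an absolute constant $\gamma_0>0$. Since $j_0$ depends only on $\delta$, hence only on $\beta/A$, inequality (8) follows from (21).

*Step 6. The case of a convergent series.* If $W_\infty<\infty$, then $\sum\theta_j<\infty$, by Lemma 3.1. The sequences $c_j$ and $Y_j$ therefore have positive limits, and

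$$
q_j^2=12\cdot4^j\theta_jc_j/Y_j\ge12\cdot2^{3j/2}c_j\to\infty .
$$

If $J(u)=0$, all the $y_j$ are equal, so $u$ is a multiple of $(q_j)$. Square summability then forces $u=0$.

If in addition $T_\infty=\infty$, the index $j$ of Step 5 tends to infinity with $n$. Hence $\|u^n\|\ge\frac34q_jY_j\to\infty$. This completes part (b).

*Step 7. Proof of part (c).* If $W_\infty=\infty$, then (6) gives $\lim F(u^n)\le F(z)$ for every $z\in\mathcal U^f$ with $F(z)\le F(u^0)$. Hence $F(u^n)\to F^*$. The set $\mathcal U^f$ is weakly closed, and $F$ is weakly lower semicontinuous on it, so every weak cluster point is a solution. If $W_\infty<\infty$, then (8) gives a problem for which $\inf_nF(u^n)>F^*$. □

**6.5. Proof of Theorem 4.1.** (a) The initial level set is nonempty, bounded, closed, and convex. It is therefore weakly compact, and a solution $u^*$ exists. By (3), this set contains all the iterates.

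Put $\Delta_k=F(u^k)-F^*$, and suppose that $\Delta_n>0$, since otherwise (11) is trivial. We have

$$
\nu_k\le\min\{h_k,2/A-h_k\}\le1/A,
$$

so (4) applies with $z=u^*$. For $k<n$, it gives

$$
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{\nu_k}{4R^2}.
$$

Summation proves (11). Under (12), the assertions on weak convergence follow from weak compactness and weak lower semicontinuity. If $J'$ is strongly monotone with constant $a$, the optimality condition at $u^*$ gives $\frac a2\|u^k-u^*\|^2\le\Delta_k$, and the convergence is strong.

(b) On $\mathcal U^f=\mathbb R$, let $J$ be the even function with $J(0)=0$ whose derivative is continuous, equals $Au$ on $[-1,1]$, and has slope $A/4$ outside this interval. Set $\lambda_k=m_k$ if $m_k\le2/A-h_k$, and $\lambda_k=h_k$ otherwise. The cores

$$
K^k(u)=\epsilon^ku^2/(2\lambda_k)
$$

satisfy (iii). The iteration is $u^{k+1}=u^k-\lambda_kJ'(u^k)$. Since $\nu_k\le1/A$, we have $|1-A\lambda_k|=1-A\nu_k$ in both cases.

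As (12) fails, there is an index $n$ with $A\sum_{k\ge n}\nu_k\le1/2$. Each map $u\mapsto u-\lambda_kJ'(u)$ is continuous and has slope at least $1/2$ outside $[-1,1]$, so it is onto $\mathbb R$. We can therefore choose $u^0$ so that $u^n=1$. For $k\ge n$, it follows that

$$
1\ge|u^k|=\prod_{i=n}^{k-1}(1-A\nu_i)\ge1/2 .
$$

Thus $J(u^k)\ge A/8$ for all $k\ge n$, whereas $\min J=0$. □
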